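# Kernel Representations of Random Classes of Functions and the Number of Support Points They Require

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random class is a class of functions that depends on the training sample, is invariant under its permutations, and grows when points are added. The standard examples, which underlie SVMs and boosting with decision stumps, are kernel classes: each function is determined by a few training points and an index. We ask whether there are other examples. For a given distribution there are essentially none. With high probability, a random class of $O(n^d)$ functions is contained in a kernel class whose functions depend on $\lfloor d\rfloor$ training points each. If $k>d-1$ points are allowed, size $O(n^\beta)$ suffices, where $1/\beta=1/d-1/(k+1)$, and this exponent is optimal. The proof rests on an inequality showing that all but a few training points can be replaced by independent data. The dependence of the kernels on the distribution is unavoidable. We construct a random class of at most $2n$ functions that has no distribution-free representation, even by kernels of $n-1$ training points. The same class solves a learning problem that has no sample compression scheme of bounded size.

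**Keywords:** random classes, sample compression, support points, sparsity, intersecting families

## 1. Introduction

Many learning algorithms choose a classifier from a class that is itself built from the data. Generalization bounds remain available if the class does not depend on the order of the sample and can only grow with it. Gat (1999) proved this for absolute deviations. Jaeger (2005) proved it for relative deviations, called such classes *random classes*, and derived margin, sparsity and clustering bounds for their convex hulls. Other ghost sample theories for data-dependent classes and algorithms were developed by Cannon et al. (2002), Foster et al. (2019) and Steinke and Zakynthinou (2020).

The definition allows a function to depend on the whole sample, but the usual examples make little use of this freedom. The classes that Jaeger attaches to SVMs, to hierarchies of SVMs with fixed components and to decision stumps all have the form $\{h_j(Z_i,\cdot): i\le n,\ j\le L\}$. More generally, kernels of $k$ training points give a random class with $O(n^k)$ members. Such classes can be analyzed without symmetrization, by the compression argument of Littlestone and Warmuth (1986): after conditioning on $k$ points, the function is fixed and the remaining points are independent of it.

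We study the converse question. Must the functions of a small random class be determined by a few training points each? If so, how many points and how many kernels are needed?

The known constructions of compression schemes answer a different question. Moran and Yehudayoff (2016) and Chernikov (2026) treat fixed VC classes, and David et al. (2016) treat general learnable problems. In each case the scheme reconstructs *some* function that fits the sample. We want to recover *every* function of a given random class exactly, with no assumption on VC dimension.

There are two answers. If the kernels may depend on the distribution, a representation always exists, and we find the optimal trade-off between the number of points and the number of kernels. If they may not, a representation can fail to exist even for classes of linear size. In that setting, random classes are strictly more powerful than compression schemes of bounded size.

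The positive results are related to the theory of thresholds. Friedgut (1999), with an appendix by Bourgain, showed that a monotone event whose probability increases slowly is influenced by small sets of coordinates. The number of support points defined below is the size of a minimum fragment, a notion from the work of Alweiss et al. (2021) and Park and Pham (2024).

## 2. Definition of Random Classes and Kernel Classes

Let $(\mathcal Z,\mathcal S,\mathbb P)$ be a probability space and let $Z^n=(Z_1,\dots,Z_n)$ be an i.i.d. sample. In classification, $\mathcal Z=\mathcal X\times\{-1,1\}$ and the functions depend only on the instance $x$. Write $[n]=\{1,\dots,n\}$ and $Z_I=(Z_i)_{i\in I}$. The symbol $\mathrm P$ refers to all the randomness present. The events and cardinalities below are assumed measurable, which is automatic when $\mathcal Z$ is countable.

A *random class* assigns a set of functions $\mathcal H(z^n)$ to every finite sequence $z^n$, $n\ge0$, so that

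$$\mathcal H(z_1,\dots,z_n)\subseteq\mathcal H(z_1,\dots,z_n,z_{n+1}) \tag{2.1}$$

(*the incremental property*) and, for every permutation $\pi$,

$$\mathcal H(z_{\pi(1)},\dots,z_{\pi(n)})=\mathcal H(z_1,\dots,z_n) \tag{2.2}$$

(*the permutation property*). Let $\Delta(z^n)$ be the number of distinct restrictions of its functions to $z^n$. We use three nondecreasing measures of growth:

$$G(n)=\mathbb E\,\Delta(Z^n),\qquad \bar G(n)=\mathbb E\,|\mathcal H(Z^n)|,\qquad G^*(n)=\sup_{z^n}|\mathcal H(z^n)|.$$

They satisfy $G\le\bar G\le G^*$. For indicator functions, with $\mathbb P_n$ the empirical measure, Jaeger's inequality states that

$$\mathrm P\Big(\sup_{h\in\mathcal H(Z^n)}\frac{\mathbb Ph-\mathbb P_nh}{\sqrt{\mathbb Ph}}\ge t\Big)\le4G(2n)e^{-nt^2/4}. \tag{2.3}$$

A *kernel class of arity $k$*, for samples of length $n$, is given by a set of functions $\mathcal F_I(z_I)$ for each $I\subseteq[n]$ with $|I|\le k$ and each $z_I$. We put

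$$\mathcal F(z^n)=\bigcup_{|I|\le k}\mathcal F_I(z_I),\qquad \operatorname{size}(\mathcal F)=\mathbb E\sum_{|I|\le k}|\mathcal F_I(Z_I)|.$$

Its *width* is $\sup_{I,z_I}|\mathcal F_I(z_I)|$. A compression scheme that keeps $k$ points and $\log_2L$ bits reconstructs its functions in a kernel class of arity $k$ and width $L$. The SVM class $\{Y_iK(X_i,\cdot):i\le n\}$ has arity one and size $n$.

Size is the quantity that enters the compression argument. Suppose that events $E_h\subseteq\mathcal Z^n$ satisfy

$$\mathrm P(Z^n\in E_h\mid Z_I=z_I)\le\alpha\quad\text{for all }h,\ |I|\le k\text{ and }z_I. \tag{2.4}$$

Conditioning on $Z_I$ and summing over $h\in\mathcal F_I(Z_I)$ and over $I$ gives

$$\mathrm P\big(\exists h\in\mathcal F(Z^n):Z^n\in E_h\big)\le\alpha\operatorname{size}(\mathcal F). \tag{2.5}$$

## 3. Main Results

Let $W^m$ be a second i.i.d. sample, independent of $Z^n$. For $h\in\mathcal H(Z^n)$, define the *number of support points*

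$$s(h)=\min\{|I|:\ h\in\mathcal H(W^m,Z_I)\}.$$

It counts the training points that must be kept in order to produce $h$ when the rest of the sample is replaced by fresh data. Let $\tilde s(h)$ be the smallest $|I|$ for which some function of $\mathcal H(W^m,Z_I)$ agrees with $h$ on both samples.

**Theorem 1** *For every random class and all $m\ge n\ge k\ge1$,*

$$\mathrm P\big(\exists h\in\mathcal H(Z^n):s(h)\ge k\big)\le\bar G(n+m)\prod_{j=1}^k\frac{n-j+1}{m+j}\le\bar G(n+m)\Big(\frac nm\Big)^k. \tag{3.6}$$

*The same inequalities hold with $\tilde s$ and $G$ in place of $s$ and $\bar G$.*

All proofs are in Section 4. The key observation is that, within the pooled sample, the training sets on which a given function needs $k$ support points form a $k$-intersecting family. An example following the proof shows that the base $n/m$ cannot be lowered.

The second statement applies to infinite classes, as (2.3) does. Take $m=2n$. With probability at least $1-\eta$, every function of $\mathcal H(Z^n)$ agrees on all $3n$ points with a function from a class $\mathcal H(W^m,Z_I)$ with $|I|\le\log_2(G(3n)/\eta)$. For each fixed $I$, this class is independent of the other training points.

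For finite classes, the next theorem turns (3.6) into a kernel representation.

**Theorem 2** *For every random class, every $\mathbb P$ and all $m\ge n\ge k\ge0$ with $n\ge1$, there is a kernel class $\mathcal F$ of arity $k$ and width at most $G^*(2m+k)$ such that*

$$\mathrm P\big(\mathcal H(Z^n)\not\subseteq\mathcal F(Z^n)\big)\le2\bar G(n+m)\Big(\frac nm\Big)^{k+1},\qquad \operatorname{size}(\mathcal F)\le2\Big(1+\frac nm\Big)^k\bar G(2m+k). \tag{3.7}$$

The proof uses a further independent sample to remove redundant descriptions of the same function. Its counting step adapts the count of fragments by Park and Pham (2024), and is also close to the sampling lemma of Gärtner and Welzl (2001).

This describes both cases of the general problem of Jaeger (2005). In the first case, $\ln G^*(n)=o(n/\ln n)$. Theorem 2 with $m=2n$ then gives, at any fixed confidence, a kernel class whose arity and log-size are also $o(n/\ln n)$. In the second case, the classes $\mathcal H(z^n)$ have VC dimension at most $V$. Their union over all samples is then a fixed class of dimension at most $V$, since any finitely many of its functions belong to the class of one concatenated sample.

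For polynomial growth we obtain the exact trade-off between arity and size.

**Theorem 3** *Let $d\ge1$ be real and $k\ge0$ an integer. If $k+1>d$, define $\beta$ by*

$$\frac1\beta=\frac1d-\frac1{k+1}. \tag{3.8}$$

*(i) Suppose that $k+1>d$ and $\bar G(N)\le CN^d$ for all $N\ge1$. For every $\eta\in(0,1)$ and $n\ge k$, some kernel class of arity $k$ and size at most $Kn^\beta$ contains $\mathcal H(Z^n)$ with probability at least $1-\eta$. The constant $K$ depends only on $C,d,k,\eta$.*

*(ii) Suppose that $k+1>d$ and $0<\beta'<\beta$. There are a random class with $G^*(N)=O(N^d)$ and, for each $n$, a distribution with the following property. Uniformly over kernel classes of arity $k$ and size at most $n^{\beta'}$, the probability of containing $\mathcal H(Z^n)$ tends to zero as $n\to\infty$.*

*(iii) Suppose that $k+1\le d$. There are a random class with $G^*(N)\le N^d$ and a distribution such that, for $n>k$, every kernel class of arity $k$ and finite size contains $\mathcal H(Z^n)$ with probability zero.*

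The smallest arity that always suffices is therefore $\lfloor d\rfloor$. In particular, a random class of growth $O(n^d)$ with $d<2$ lies with high probability in a class $\{h_j(Z_i,\cdot):i\le n,\ j\le L\}$ with $L$ polynomial in $n$. This is the form of Jaeger's examples. As $k$ increases, $\beta$ decreases to $d$, so the loss in the exponent can be made arbitrarily small.

Containment passes to convex hulls with the weights unchanged. A combination of $T$ functions from $\mathcal H(Z^n)$ is thus a kernel expansion on at most $\lfloor d\rfloor T$ training points.

The representation also transfers bounds that are not deviation inequalities. By (2.5), under the assumptions of part (i), *any* events satisfying (2.4) obey

$$\mathrm P\big(\exists h\in\mathcal H(Z^n):Z^n\in E_h\big)\le\eta+Kn^\beta\alpha. \tag{3.9}$$

The distribution-dependent kernels do not appear in this bound. For example, suppose that $n>k$ and that $h(Z_1)$ has a density bounded by one for every fixed $h$ in the class. The events $|\sum_ih(Z_i)|\le\varepsilon$ satisfy (2.4) with $\alpha=2\varepsilon$. Then (3.9) is a small-ball inequality that holds uniformly over the random class.

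We next ask whether one set of kernels can serve all distributions.

**Theorem 4** *There is a random class of $\{-1,1\}$-valued functions on a countable space, with $G^*(n)\le2n$, that has the following property. For every $n\ge2$, every $\eta>0$ and every kernel class $\mathcal F$ of arity $n-1$ and finite width, there is a distribution under which*

$$\mathrm P\big(\mathcal H(Z^n)\subseteq\mathcal F(Z^n)\big)\le\eta.$$

By Theorem 3, this class has a representation of arity one and size $O(n^2)$ for each separate distribution. It selects decision stumps by Gaussian elimination on the data matrix. The proof hides one selected coordinate by polynomial interpolation, as in the secret sharing scheme of Shamir (1979).

Theorem 4 leaves open whether a compression scheme could fit the data with other functions. Call a labeled sample *fitted* if each of its nonempty subsamples $z$ is classified without error by a function of $\mathcal H(z)$. The fitted samples define a partial concept class in the sense of Alon et al. (2021). When $G^*(n)\le2n$, inequality (2.3) shows that it is learnable with error $O(\ln n/n)$.

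**Theorem 5** *The class of Theorem 4 can be chosen so that, for every $k\ge1$, there are $\gamma>0$ and infinitely many $n$ with the following property. For every kernel class $\mathcal F$ of arity $k$ and width at most $e^{\gamma n}$, there is a fitted sample $z^n$ on which every function of $\mathcal F(z^n)$ makes an error.*

This problem therefore has no compression scheme that keeps a bounded number of points, even with $o(n)$ bits of side information.

Learnable problems without bounded compression were found by Alon et al. (2021), and Pabbaraju (2024) transferred their example to multiclass learning. Their proof shows that superpolynomially many functions are needed to fit all realizable samples drawn from some $n$ instances. This excludes random classes of polynomial growth as well, since one can apply the class to all $2n$ labeled versions of those instances. That method consequently cannot separate random classes from compression schemes. Our proof uses the digraphs of large girth constructed by Anbalagan et al. (2015).

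## 4. Proofs

We begin with a classical result.

**Lemma 6** (Katona, 1964) *Let $\mathcal A$ be a family of $n$-element subsets of $[N]$, any two of which share at least $k$ elements, where $1\le k\le n$. Then at least $|\mathcal A|$ sets of size $n-k$ are contained in members of $\mathcal A$. In particular, $|\mathcal A|\le\binom N{n-k}$.*

**Proof of Theorem 1.**

Put $N=n+m$. Draw an i.i.d. sample $V$ of length $N$ and an independent uniform $n$-element set $A\subseteq[N]$. We may take $Z^n=V_A$ and $W^m=V_{A^c}$. Condition on $V$.

For $h\in\mathcal H(V)$, let

$$\mathcal U_h=\{B\subseteq[N]:h\in\mathcal H(V_B)\}.$$

By (2.1) and (2.2), this family is closed under taking supersets. Let $\mathcal A_h$ consist of the $n$-element sets $B\in\mathcal U_h$ such that $B^c\cup I\notin\mathcal U_h$ for every $I\subseteq B$ with $|I|<k$. The event in (3.6) says that $A\in\mathcal A_h$ for some $h\in\mathcal H(V)$.

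Take $B,B'\in\mathcal A_h$. The set $B^c\cup(B\cap B')$ contains $B'$, so it belongs to $\mathcal U_h$. Since $B\in\mathcal A_h$, this forces $|B\cap B'|\ge k$. By Lemma 6,

$$\mathrm P(A\in\mathcal A_h\mid V)\le\binom N{n-k}\Big/\binom Nn=\prod_{j=1}^k\frac{n-j+1}{m+j}.$$

Summing over $h\in\mathcal H(V)$ and taking expectations proves (3.6).

For the second statement, let $\mathcal U_h$ consist of the sets $B$ such that some function of $\mathcal H(V_B)$ agrees with $h$ on $V$. This family is again closed under supersets, and it depends only on the restriction of $h$ to $V$. The same argument applies, with $\Delta(V)$ terms in the sum. □

*Remark (sharpness).* Fix positive integers $a,k,M$. Let $n\to\infty$ through multiples of $a$, with $m=n(a+k)/a$. Take $\mathcal Z=\{0,1\}^M$ with independent coordinates of mean $a/n$. Include the $j$th coordinate function $h_j$ in the class when it equals one on at least $a+k$ sample points. Then $\bar G\le M$.

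If $h_j$ equals one on exactly $a+k$ points of $Z^n$ and exactly $a$ points of $W^m$, then $s(h_j)=k$. These events are independent over $j$, and the probability of each tends to

$$p=\frac{e^{-a}a^{a+k}}{(a+k)!}\cdot\frac{e^{-(a+k)}(a+k)^a}{a!}\ge\frac{(n/m)^k}{e^2(a+k)}.$$

Here we used $j!\le e\,j^{j+1/2}e^{-j}$. The left side of (3.6) is therefore asymptotically at least $1-(1-p)^M\ge\frac12\min(1,Mp)$. For a fixed ratio $m/n>1$, this matches (3.6) up to a factor $O(k)$ whenever that bound is at most one.

**Proof of Theorem 2.**

Let $W,W'$ be i.i.d. samples of length $m$, independent of each other and of $Z^n$. For a finite sequence $v$, put

$$\mathcal K(v)=\bigcup_{|J|\le k}\mathcal H(W,v_J).$$

For fixed $W$, this class has properties (2.1) and (2.2), and $\mathcal K(v)\subseteq\mathcal H(W,v)$. For $|I|\le k$, define

$$\mathcal F_I(z_I)=\mathcal K(W',z_I)\setminus\bigcup_{i\in I}\mathcal K(W',z_{I\setminus\{i\}}).$$

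The width is at most $G^*(2m+k)$.

If $s(h)\le k$, with $s$ computed from $W$, then $h\in\mathcal K(W',Z_I)$ for some $|I|\le k$. For a minimal such $I$, we have $h\in\mathcal F_I(Z_I)$. Averaging over $W,W'$ and using Theorem 1, we obtain

$$\mathrm P\big(\mathcal H(Z^n)\not\subseteq\mathcal F(Z^n)\big)\le\bar G(n+m)(n/m)^{k+1}. \tag{4.10}$$

When $k=n$, this probability is zero.

To estimate the size, fix $I$ with $|I|=j$ and put $V=(W',Z_I)$. Call a position *essential* for $h\in\mathcal K(V)$ if deleting it from $V$ removes $h$ from the class. There is a set $J$ of at most $k$ positions with $h\in\mathcal H(W,V_J)$, and every essential position lies in $J$. Hence $h$ has at most $k$ essential positions.

Moreover, $h\in\mathcal F_I(Z_I)$ exactly when the last $j$ positions of $V$ are all essential. By exchangeability, the expected number of such functions is the same for every set of $j$ positions. Averaging over these sets gives

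$$\mathbb E|\mathcal F_I(Z_I)|\le\mathbb E|\mathcal K(V)|\,\frac{\binom kj}{\binom{m+j}j}\le\bar G(2m+k)\,\frac{\binom kj}{\binom{m+j}j}.$$

Since $\binom nj/\binom{m+j}j\le(n/m)^j$, it follows that

$$\mathbb E\sum_{|I|\le k}|\mathcal F_I(Z_I)|\le\bar G(2m+k)\sum_{j=0}^k\binom kj\Big(\frac nm\Big)^j=\bar G(2m+k)\Big(1+\frac nm\Big)^k. \tag{4.11}$$

Condition the left sides of (4.10) and (4.11) on $(W,W')$. By Markov's inequality, each exceeds twice its bound with probability less than $1/2$. Fixing a value of $(W,W')$ for which neither does proves (3.7). □

**Proof of Theorem 3.**

Write $r=k+1$.

*(i)* We may assume $C\ge1$. Apply Theorem 2 with

$$m=\Big\lceil\big(2^{d+1}Cn^r/\eta\big)^{1/(r-d)}\Big\rceil\ge n.$$

The failure probability is at most $2C(2m)^d(n/m)^r\le\eta$. The size is at most $2^rC(3m)^d\le Kn^\beta$, because $\beta=dr/(r-d)$.

*(ii)* Choose $\theta\in(\beta',\beta)$ and an integer $b>\theta+r+2$. Put

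$$\delta=r-\theta(r-d)/d>0,\qquad C=\max\{3,\ 2(b+1)/\delta\}.$$

For large $n$, let

$$D=n^b,\qquad R=\lfloor n^\theta\rfloor,\qquad p=\ln n\Big/\binom nr.$$

Color each $r$-element subset of $[D]$ independently with probability $p$, using an independent uniform color from $[R]$. Fix distinct functions $h_1,\dots,h_R$ on $[D]$. Include $h_c$ in $\mathcal H(z)$ when the sample $z$ contains a set of color $c$. This defines a random class. Let $\mathbb P$ be uniform on $[D]$. We show that each of the following three properties holds for the coloring with probability tending to one.

*(a) For all $N\ge1$, $G^*(N)\le CN^d$.* If $N\ge n^{\theta/d}$, this follows from $R\le N^d$. For smaller $N$, the number $X$ of colored subsets of a given $N$-element set is binomial with mean

$$\mu\le N^rp\le N^dn^{\theta(r-d)/d}p\le N^dn^{-\delta/2}.$$

The Chernoff bound $\mathrm P(X\ge x)\le(e\mu/x)^x$, valid for $x\ge\mu$, gives

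$$\mathrm P(X\ge CN^d)\le n^{-\delta CN^d/2}\le n^{-(b+1)N}.$$

There are at most $n^{bN}$ sets of size $N$, and $\sum_{N\ge1}n^{-N}\to0$.

*(b) Every $k$-element set is contained in at most $2Dp/R$ sets of any one color.* Each such count is binomial with mean at most $Dp/R$, and $Dp/R\ge n^2$. It therefore exceeds $2Dp/R$ with probability at most $e^{-n^2/3}$. There are at most $D^kR$ counts.

*(c) The probability over $Z^n$ that $\mathcal H(Z^n)$ is empty is at most $n^{-1/2}$.* Averaged over colorings, this probability is at most $n^2/D+(1-p)^{\binom nr}\le2/n$. Markov's inequality gives the claim.

Fix a coloring with all three properties. If $|I|\le k$, every set of $r$ sample positions contains a position outside $I$. Conditioning on all the other positions and using (b), we obtain

$$\mathrm P\big(h_c\in\mathcal H(Z^n)\mid Z_I=z_I\big)\le\binom nr\frac{2p}R=\frac{2\ln n}R.$$

Apply (2.5) to the events $E_h=\{z^n:h\in\mathcal H(z^n)\}$. Together with (c), this gives, for every kernel class of arity $k$,

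$$\mathrm P\big(\mathcal H(Z^n)\subseteq\mathcal F(Z^n)\big)\le n^{-1/2}+\frac{2\ln n}R\operatorname{size}(\mathcal F).$$

The right side tends to zero when $\operatorname{size}(\mathcal F)\le n^{\beta'}$.

To obtain one class for all large $n$, take the disjoint union of these spaces and extend the functions by zero. Apply each construction to the sample points in its own space. Property (a) is preserved because $\sum_iN_i^d\le(\sum_iN_i)^d$.

*(iii)* Let $\mathbb P$ be uniform on $[0,1]$. Let $\mathcal H(z^N)$ consist of the empirical distribution functions of the subsamples of length $r$. Then $G^*(N)\le\binom Nr\le N^d$. Given $Z_I$ with $|I|<r$, the empirical distribution function of $Z_1,\dots,Z_r$ equals any specified function with probability zero. If $\mathcal F$ has finite size, each $\mathcal F_I(Z_I)$ is almost surely finite, and so almost surely does not contain it. □

We now construct the class of Theorems 4 and 5. An instance is a quadruple $x=(i,\tau,u,v)$. Here $i$ is a positive integer, $u$ is a finitely supported integer sequence, and $\tau,v$ are sign sequences with finitely many negative entries. The instance space is countable.

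Given a sample, form the matrix whose rows are its $u$-components. Call $j$ a *pivot* if column $j$ is not a real linear combination of the earlier columns. There are at most $n$ pivots. They do not depend on the order of the rows, and a pivot remains a pivot when a row is added.

For $z=((i,\tau,u,v),y)$ and $x'=(i',\tau',u',v')$, put

$$h_j(x')=v'(j),\qquad g_z(x')=\begin{cases}y,&i'=i,\\ \tau(i'),&i'\ne i.\end{cases}$$

Then

$$\mathcal H(z^n)=\{h_j:j\text{ is a pivot}\}\cup\{g_{z_1},\dots,g_{z_n}\} \tag{4.12}$$

is a random class with $G^*(n)\le2n$.

Both proofs use the following lemma. Fix integers $r\ge2$ and $D,Q\ge1$. Let $J$ be uniform on $[D]$. Independently, let $p_1,\dots,p_D$ be polynomials of degree $r-2$, all of whose coefficients are independent and uniform on $[Q]$. For an integer $a$, define the sequence $u(a)$ by

$$u(a)_j=p_j(a)+a^{r-1}\mathbf 1\{j=J\}\quad(j\le D),\qquad u(a)_j=0\quad(j>D).$$

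**Lemma 7** *(a) If $a_1,\dots,a_r$ are distinct, then $J$ is a pivot of the matrix with rows $u(a_1),\dots,u(a_r)$.*

*(b) Let $a_1,\dots,a_{r-1}$ be integers, and let $\Phi$ be any map whose values are subsets of $[D]$ with at most $L$ elements. Then*

$$\mathrm P\big(J\in\Phi(u(a_1),\dots,u(a_{r-1}))\big)\le\frac LD+\frac KQ,$$

*where $K$ depends only on $a_1,\dots,a_{r-1}$.*

**Proof.** A linear combination of the columns before $J$ lists the values of a polynomial of degree at most $r-2$. Column $J$ lists those of a polynomial of degree $r-1$. The two cannot agree at $r$ points, which proves (a).

For (b), put $q(a)=a^{r-1}-\prod_{i<r}(a-a_i)$. This polynomial has integer coefficients and degree at most $r-2$, and it agrees with $a^{r-1}$ at every $a_i$. The observed rows are thus the values of the polynomials $p_j+q\mathbf 1\{j=J\}$. Let $K$ be the sum of the absolute values of the coefficients of $q$. Given $J$, the joint law of these polynomials is within $K/Q$ in total variation of the law of $(p_1,\dots,p_D)$. The latter tuple is independent of $J$, so for it the probability in question is at most $L/D$. □

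Part (b) also covers maps that use fewer than $r-1$ rows or additional independent randomness.

**Proof of Theorem 4.**

Let $\mathcal F$ have width $L$, and use Lemma 7 with $r=n$. Given $J$ and the polynomials, let $\mathbb P$ be the law of a point whose $u$-component is $u(a)$, with $a$ uniform on $[M]$. All its other components are constant.

With probability at least $1-n^2/M$, the $n$ sampled values of $a$ are distinct, and then $h_J\in\mathcal H(Z^n)$. Condition on these values and apply Lemma 7(b) to each set $\{j\le D:h_j\in\mathcal F_I(Z_I)\}$. Averaged over $J$ and the polynomials,

$$\mathrm P\big(\mathcal H(Z^n)\subseteq\mathcal F(Z^n)\big)\le\frac{n^2}M+2^n\Big(\frac LD+\frac KQ\Big),$$

where $K$ depends only on $n$ and $M$. Choose $M$, then $D$ and $Q$, to make this at most $\eta$. Some realization of $J$ and the polynomials gives the required distribution. □

The last proof needs the following result, which its authors derived from a theorem of Haight (1973). We state it with the arcs reversed.

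**Lemma 8** (Anbalagan et al., 2015) *For all positive integers $k$ and $l$, there is a finite digraph with no directed cycle of length at most $l$, loops included, in which every set of at most $k$ vertices has a common out-neighbor.*

**Proof of Theorem 5.**

Take the digraph of Lemma 8 with $l=k+1$, and let $U$ be its vertex set. Replace each vertex $w$ by a block $\{w\}\times[B]$. Draw an arc from $(w,b)$ to $(w',b')$ if $w\to w'$, or if $w=w'$ and $b<b'$. The new digraph has no directed cycle of length at most $k+1$. Indeed, the blocks are acyclic, and a cycle meeting several blocks would give a cycle of no greater length in $U$.

Identify the new vertices with $[n]$, where $n=|U|B$. Set $\gamma=1/(4|U|)$ and $L=\lfloor e^{\gamma n}\rfloor$. Since $e^{1/4}<4/3$, all sufficiently large $B$ satisfy

$$(n+1)^kL(3/4)^B<1/2. \tag{4.13}$$

Use Lemma 7 with $r=k+2$. Independently, draw $v_1,\dots,v_n$ i.i.d. uniformly from $\{-1,1\}^D$ and extend them by ones. Put $y_i=v_i(J)$. Let $\tau_i(i')=y_{i'}$ if $i'\in[n]\setminus\{i\}$ and there is no arc $i\to i'$, and let $\tau_i(i')=1$ otherwise. The sample is

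$$z_i=\big((i,\tau_i,u(i),v_i),\,y_i\big),\qquad i\le n.$$

This sample is always fitted. If a subsample has at least $k+2$ points, its class contains $h_J$ by Lemma 7(a), and $h_J$ makes no errors. A nonempty subsample with at most $k+1$ points induces an acyclic digraph. It therefore has a vertex $i$ with no arc to the others, and $g_{z_i}$ makes no errors on it.

Let $\mathcal F$ have arity $k$ and width at most $L$. By taking signs and padding, we may assume that each $\mathcal F_I(z_I)$ is a list of exactly $L$ sign-valued functions. Fix $I$ and a position in the list, and let $f$ be the function in that position. By Lemma 8, there is a block $i_1,\dots,i_B$, in its given order, that is disjoint from $I$ and whose vertices receive arcs from every vertex of $I$. For $i$ in this block, $v\in\{-1,1\}^D$ and $j\le D$, put

$$\phi_i(v)=f\big((i,\tau_i,u(i),v)\big),\qquad \hat\phi_i(j)=2^{-D}\sum_v\phi_i(v)v(j).$$

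We first show that $\hat\phi_i(J)$ is rarely large. By Bessel's inequality, at most four indices $j$ satisfy $\hat\phi_i(j)>1/2$. The function $\phi_i$ is determined by the rows $u(i')$ for $i'\in I\cup\{i\}$, the vectors $v_{i'}$ for $i'\in I$, and the labels $(y_1,\dots,y_n)$. Let the labels range formally over all $2^n$ values and collect the resulting indices. We obtain a set of at most $2^{n+2}$ indices. It depends only on at most $r-1$ rows and on vectors that are independent of $J$ and the polynomials. By Lemma 7(b),

$$\mathrm P\big(\hat\phi_i(J)>1/2\big)\le\frac{2^{n+2}}D+\frac KQ, \tag{4.14}$$

where $K$ depends only on $n$ and $k$.

Next reveal $J$, the polynomials and the vectors $v_i$ outside the block. This determines $z_I$, because the tables $\tau_i$ for $i\in I$ omit all labels of the block. Hence it determines $f$. Then reveal $v_{i_1},\dots,v_{i_B}$ in order. Within the block, the table $\tau_{i_b}$ contains only earlier labels. Thus $\phi_{i_b}$ is known before $v_{i_b}$ is revealed, and $f$ is correct on $z_{i_b}$ with conditional probability $(1+\hat\phi_{i_b}(J))/2$.

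Consequently, the probability that $f$ is correct on the whole block while all these coefficients are at most $1/2$ is at most $(3/4)^B$. Combine this with (4.14), and sum over $I$ and over positions in the lists. The probability that some function of $\mathcal F(z^n)$ makes no error on $z^n$ is at most

$$(n+1)^kL\Big[\Big(\frac34\Big)^B+B\Big(\frac{2^{n+2}}D+\frac KQ\Big)\Big].$$

By (4.13), this is less than one when $D$ and $Q$ are large. A fitted sample with the required property therefore exists. □

## 5. Conclusions

The incremental and permutation properties were introduced to make symmetrization possible. We have shown that, together with a bound on growth, they also force the functions of the class to have few support points. For each distribution, growth $n^d$ gives a kernel representation of arity $\lfloor d\rfloor$, and (3.8) gives the optimal size exponent at every admissible arity. Across all distributions at once, a random class of linear size can lack such a representation and can solve a problem that no bounded compression scheme solves.

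Theorem 5 shows that the number of points a compression scheme must keep is unbounded, but it gives no explicit rate. Boosting shows that $O(\ln n)$ points suffice (see David et al., 2016). The correct rate for problems solved by random classes of polynomial growth remains to be determined.
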